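\documentclass[12pt]{article}
\title{Tight Bounds on the Parameter of Long-Step Barriers for Semidefinite Programming with Chordal Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amsthm, amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\inte}{\operatorname{int}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine what long-step guarantees cost when the primal variable of a semidefinite program is kept as a partial matrix. The fully sparse method of Srijuntongsiri and Vavasis takes its primal barrier from the maximum-determinant completion. The parameter of this barrier is the matrix order $n$, but its Hessian is far less stable than that of the dense barrier. We show how much any logarithmically homogeneous self-concordant barrier on the same cone can improve on it. Suppose that the sparsity pattern is chordal, and let $L$ be the sum of the sizes of its maximal cliques. If the Hessian may grow by a factor of at most $\kappa\geq 8$ over steps of relative length $\delta\leq 1/2$, then the smallest possible parameter is $\Theta(n+\delta^2L/\kappa)$, with absolute constants. If the barrier must have negative curvature, as the dense one does, then the smallest possible parameter is exactly $L$, which can exceed $n^2/4$. The same bounds hold up to constant factors for the maximum cut relaxation on a connected chordal pattern. If the pattern is not chordal, then the cone of completable matrices has no barrier with negative curvature. These are bounds on the barrier parameter, and not on the iteration count of any algorithm.
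\end{abstract}

\section{Introduction}

A semidefinite program (SDP) and its dual are the problems
\[
\min\{C\bullet X : A_p\bullet X=b_p,\ p=1,\ldots,m,\ X\geq 0\}
\]
and
\[
\max\Big\{b^Ty : \sum_{p=1}^m y_pA_p+S=C,\ S\geq 0\Big\}.
\]
All of the matrices are symmetric of order $n$. We write $C\bullet X=\tr(CX)$, and $X\geq 0$ means that $X$ is positive semidefinite. An interior-point method replaces each cone constraint by a self-concordant barrier. With a barrier of parameter $\nu$, the standard bound on the number of iterations that reduce the duality gap by a factor $\epsilon$ is $O(\sqrt{\nu}\ln(1/\epsilon))$ \cite{nn}.

When the data are sparse, only some entries of $X$ enter the objective and the equations. Fukuda et al.\ \cite{fukuda} proposed to store the entries in a chordal pattern and to require that they have a positive semidefinite completion. Burer \cite{burer} developed a path-following method in this space. Srijuntongsiri and Vavasis \cite{sv} carried the large-step potential reduction method of Nesterov and Nemirovskii over to it. Their primal barrier is $f_0(X)=-\ln\det\hat X$, where $\hat X$ is the completion of maximum determinant. It is self-concordant with parameter $n$, so the iteration bound of the dense method is retained. Andersen et al.\ \cite{adv} later gave multifrontal algorithms for its derivatives.

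Self-concordance is not the only useful property of the dense barrier $-\ln\det X$. Its Hessian changes by a bounded factor over any step that stays a fixed fraction away from the boundary in both directions. Estimates of this type underlie the long-step methods of Nesterov and Todd \cite{nt}, and G\"uler \cite{guler} extended them to hyperbolic barriers. They follow from a property called negative curvature, which Nesterov and Tun\c{c}el \cite{ntu} used in their analysis of superlinear convergence, and which Dahl et al.\ \cite{dtv} recently used to obtain complexity bounds for primal-dual methods.

The sparse dual barrier $-\ln\det S$ has all of these properties, but $f_0$ does not. If the pattern is a star with center $1$, then
\[
f_0(X)=-\ln X_{11}-\sum_{j=2}^n\ln\left(X_{jj}-X_{1j}^2/X_{11}\right).
\]
Start at the identity and set every $X_{1j}$, $j\geq 2$, to $1/2$, which is half of the way to the boundary. The second derivative with respect to $X_{11}$ rises from $1$ to $1+7(n-1)/9$. The conversion method of \cite{fukuda} avoids this behavior by giving each maximal clique $C_r$ its own barrier, but its parameter is $L=\sum_r|C_r|$. This raises the question of whether a better barrier on partial matrices could combine the small parameter of $f_0$ with long steps. The lower bounds that we know of \cite{nn,gt,hildebrand} apply to all self-concordant barriers, so they cannot exceed $n$ on these cones.

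We answer the question for every chordal pattern. All barriers in this paper are logarithmically homogeneous and self-concordant. If the Hessian grows by a factor of at most $\kappa$ over steps of relative length $\delta$, then
\[
\nu\geq\max\{n,\ \delta^2L/(6\kappa)\},
\]
and for $\delta\leq 1/2$ and $\kappa\geq 8$ we construct such a barrier with $\nu=n+128\delta^2L/\kappa$. A second tight bound concerns the dual direction that the method of \cite{sv} extracts from the primal Newton step. Among barriers with negative curvature, the conversion barrier is exactly optimal. The bounds persist up to constant factors for the maximum cut relaxation on a connected chordal pattern. We also show that the star is typical: on every connected chordal pattern with $l$ maximal cliques, the worst growth of the Hessian of $f_0$ over a half step is $\Theta(l)$. Lastly, when the pattern is not chordal, the completable cone has no barrier with negative curvature at all.

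The lower bounds come from two observations. First, if two adjacent indices are made almost perfectly correlated, then the completable cone approaches that of another chordal graph with the same clique sizes. Repeating this step leads to a graph in which a vertex that lies in $d\geq 2$ maximal cliques is the center of an induced star with $d$ leaves. Second, a long-step barrier must spend an amount proportional to $d$ of its parameter on the diagonal entry of such a vertex, and these amounts add up.

Sections \ref{sec_barrier} and \ref{sec_sparse} review barriers and sparse matrix cones. The upper bounds are in Section \ref{sec_upper}, and the matching lower bounds are in Section \ref{sec_lower}. Section \ref{sec_nonchordal} treats patterns that are not chordal. Section \ref{sec_estimates} evaluates the bounds for banded and planar problems and examines the effect of merging cliques.

\section{Preliminaries on barriers and long steps}
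\label{sec_barrier}

Let $K$ be a closed, convex, pointed cone with nonempty interior in a Euclidean space with inner product $\bullet$, and let $K^*$ be its dual cone. A \emph{barrier with parameter $\nu$} is a convex $C^3$ function $f$ on $\inte K$ that tends to infinity at the boundary and satisfies
\[
|f'''(X)[H,H,H]|\leq 2f''(X)[H,H]^{3/2},\qquad f(sX)=f(X)-\nu\ln s\quad(s>0).
\]
We use the following standard facts \cite[Chapter 2]{nn}. For $X\in\inte K$,
\begin{equation}
\label{basic}
-f'(X)\in K^*,\qquad f''(X)X=-f'(X),\qquad -f'(X)\bullet X=\nu,
\end{equation}
and
\begin{equation}
\label{dikin}
f''(X)[H,H]\geq 1\quad\textrm{whenever } X+H\notin\inte K.
\end{equation}

The \emph{relative length} of a step $H$ at $X$ is
\[
|H|_X=\min\{\delta\geq 0:\ \delta X+H\in K\textrm{ and }\delta X-H\in K\}.
\]
For dense matrices, it is the spectral norm of $X^{-1/2}HX^{-1/2}$. Let $0<\delta<1$, $\kappa\geq 1$, and $0<\rho\leq 1$. We consider three properties, each required at every $X\in\inte K$. Hessians are compared as quadratic forms.

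\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item The barrier is \emph{$(\delta,\kappa)$-stable} if $f''(X+H)\leq\kappa f''(X)$ whenever $|H|_X\leq\delta$.
\item It is \emph{$\rho$-safe} if $f''(X)(X-H)\in K^*$ whenever $|H|_X\leq\rho$.
\item It has \emph{negative curvature} if $f''(X+Y)\leq f''(X)$ for all $Y\in K$.
\end{enumerate}

Property (ii) comes from the method of \cite{sv}. After computing the primal Newton direction $N$, that method forms a dual direction $\Delta S_1$ for which $S+\Delta S_1$ is a positive multiple of
\[
-f'(X)-f''(X)N=f''(X)(X-N).
\]
A $\rho$-safe barrier guarantees that this slack lies in $K^*$ as soon as $|N|_X\leq\rho$. Every $Y\in K$ is a positive multiple of some $X-H$ with $|H|_X\leq 1$. Hence $f$ is $1$-safe if and only if $f''(X)[Y,Z]\geq 0$ for all $Y,Z\in K$. This says that the map $X\mapsto-f'(X)$ reverses order, as matrix inversion does.

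Our lower bounds use these properties only through the inequality
\begin{equation}
\label{diff}
f(Y)-f(Y+Z)\leq\kappa\,\big(f(X)-f(X+Z)\big)\quad\textrm{for all } Z\in K.
\end{equation}
We say that $f$ satisfies \emph{condition $A(\delta,\kappa)$} if (\ref{diff}) holds for all $X,Y\in\inte K$ with $|Y-X|_X\leq\delta$. It satisfies \emph{condition $B$} if (\ref{diff}) holds with $\kappa=1$ for all $X,Y\in\inte K$ with $Y-X\in K$.

\begin{prop}
\label{prop_diff}
A $(\delta,\kappa)$-stable barrier satisfies $A(\delta,\kappa)$. A $\rho$-safe barrier satisfies $A(\rho/2,2)$. A barrier with negative curvature is $1$-safe, and a $1$-safe barrier satisfies $B$.
\end{prop}

\begin{proof}
Fix $Z\in K$. In both conditions, an admissible pair $(X,Y)$ stays admissible when $sZ$, $s\geq 0$, is added to both members. By integration over $s\in[0,1]$, it is therefore enough to prove
\begin{equation}
\label{grad}
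-f'(Y)\bullet Z\leq-\kappa f'(X)\bullet Z
\end{equation}
for admissible pairs. By (\ref{basic}), we have $0\leq-f'(X+sZ)\bullet Z\leq\nu/s$, so
\begin{equation}
\label{integral}
-f'(X)\bullet Z=\int_0^\infty f''(X+sZ)[Z,Z]\,ds.
\end{equation}
This gives (\ref{grad}) for a stable barrier.

Next, let $f$ be $\rho$-safe, let $\delta=\rho/2$, and let $|H|_X\leq\delta$. Put $X_t=X+tH$ and $\psi(t)=-f'(X_t)\bullet Z$ for $0\leq t\leq 1$. Since $X_t-(1-t\delta)X\in K$, we have $|H|_{X_t}\leq\lambda_t$, where $\lambda_t=\delta/(1-t\delta)$. Safety and (\ref{basic}) give
\[
0\leq f''(X_t)[X_t+(\rho/\lambda_t)H,Z]=\psi(t)-(\rho/\lambda_t)\psi'(t).
\]
Therefore $\psi(1)\leq(1-\delta)^{-1/\rho}\psi(0)\leq 2\psi(0)$, where we used $2^{-\rho}\leq 1-\rho/2$.

Finally, let $Y\in K$. Under negative curvature, (\ref{integral}) shows that the function $-f'(X+tY)\bullet Z$ is nonincreasing in $t\geq 0$. This monotonicity, for all $X$, $Y$, and $Z$, is equivalent to $1$-safety, and it gives (\ref{grad}) with $\kappa=1$ for the pairs in condition $B$.
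\end{proof}

\section{Sparse matrix cones}
\label{sec_sparse}

\subsection{Chordal graphs}

Let $T$ be a tree with nodes $1,\ldots,l$, and let $T_v$ be a nonempty subtree for each $v\in V=\{1,\ldots,n\}$. We identify a subtree with its set of nodes. The family $(T_v)$ defines a graph on $V$ in which $u$ and $v$ are adjacent when $T_u$ meets $T_v$. The sets $C_r=\{v:r\in T_v\}$ are cliques of this graph. Every clique lies in one of them, because pairwise intersecting subtrees have a common node. We call the family \emph{reduced} if every $C_r$ is nonempty and $C_r\not\subseteq C_s$ whenever $r$ and $s$ are adjacent nodes.

The graphs that arise in this way are exactly the chordal graphs. Moreover, every chordal graph arises from a reduced family in which $C_1,\ldots,C_l$ are its distinct maximal cliques \cite{gavril}. Unless stated otherwise, we use this family, and we write
\[
L=\sum_{r=1}^l|C_r|=\sum_{v\in V}|T_v|.
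\]
Choose any node as the root. Let $U_r=C_r\cap C_s$, where $s$ is the parent of $r$, and let $U_r=\emptyset$ at the root. The sets $S_r=C_r\setminus U_r$ partition $V$, since $v\in S_r$ exactly when $r$ is the node of $T_v$ nearest to the root.

\subsection{Partial matrices and two barriers}

For any graph $G=(V,F)$, a \emph{partial matrix} specifies the diagonal entries and the entries in $F$. We regard it as a symmetric matrix with zeros elsewhere. Let $K_G$ be the cone of partial matrices that have a positive semidefinite completion. It is closed, the identity $I$ is in its interior, and $K_G^*$ consists of the positive semidefinite matrices with pattern $G$. We abbreviate a principal submatrix $X_{CC}$ to $X_C$.

\begin{thm}[{Grone et al.\ \cite{grone}}]
\label{thm_grone}
Let $G$ be chordal. Then $X\in K_G$ if and only if every $X_{C_r}$ is positive semidefinite, and $X\in\inte K_G$ if and only if every $X_{C_r}$ is positive definite.
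\end{thm}

For chordal $G$, the barrier used in \cite{sv} is
\begin{equation}
\label{f0}
f_0(X)=\sum_{r=1}^l h_r(X),\qquad h_r(X)=-\ln\det X_{C_r}+\ln\det X_{U_r}.
\end{equation}
It does not depend on the root. Up to a constant, it is the conjugate of the barrier $-\ln\det S$ on $K_G^*$ \cite{adv}, so it is a barrier with parameter $n$ \cite[Section 2.4]{nn}. The conversion barrier is
\[
f_1(X)=-\sum_{r=1}^l\ln\det X_{C_r},
\]
and its parameter is $L$.

The second derivative of $-\ln\det$ at $Y$ in the direction $W$ is $\tr(Y^{-1}WY^{-1}W)$. For symmetric $P$ and $Q$,
\begin{equation}
\label{trace}
\tr(PWPW)-\tr(QWQW)=\tr\big((P-Q)W(P+Q)W\big),
\end{equation}
which is nonnegative when $P\geq Q\geq 0$. Hence $f_1$ has negative curvature. If $|H|_X\leq\delta$, then $X+H-(1-\delta)X\in K_G$, so $f_1$ is also $(\delta,(1-\delta)^{-2})$-stable.

\section{Construction of long-step barriers}
\label{sec_upper}

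The upper bounds are obtained by adding a small multiple of $f_1$ to $f_0$. The sum involves no determinants other than those in (\ref{f0}).

It is convenient to normalize one clique at a time. Fix $X\in\inte K_G$ and a node $r$, and write $C$, $U$, $S$, and $h$ for $C_r$, $U_r$, $S_r$, and $h_r$. The Gram--Schmidt process gives an invertible $R$ that maps $\mathbb{R}^U$ into itself and satisfies $R^TX_CR=I$. The congruence by $R$ changes $h$ and $\ln\det X_C$ only by constants. We may therefore assume that $X_C=I$ when we study these two terms. In these coordinates,
\begin{equation}
\label{local}
h''(X)[W,Z]=W_C\bullet Z_C-W_U\bullet Z_U.
\end{equation}
In particular, $h$ is convex. Also, $\|H_C\|_2\leq|H|_X$ for every $H$.

\begin{prop}
\label{prop_f0}
Let $G$ be chordal. If $|H|_X\leq\delta\leq 1/2$, then
\[
f_0''(X+H)\leq 8f_0''(X)+64\delta^2f_1''(X).
\]
\end{prop}

\begin{proof}
Normalize one clique and let $Y=I+H_C$. Split a direction $W_C$ into $W_0+W_1$, where $W_0$ is the block $W_U$ padded with zeros. By (\ref{local}), $h''(X)[W,W]=\|W_1\|_F^2$. Since $Y\geq I/2$, we have $h''(Y)[W_1,W_1]\leq 4\|W_1\|_F^2$.

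Let $P=(Y^{-1})_U$ and $Q=(Y_U)^{-1}$. Block inversion gives
\[
P-Q=Q\,Y_{US}\,(Y^{-1})_S\,Y_{SU}\,Q.
\]
Because $\|Y_{US}\|_2\leq\delta$, we get $\|P-Q\|_2\leq 8\delta^2$, while $\|P+Q\|_2\leq 4$. By (\ref{trace}),
\[
h''(Y)[W_0,W_0]=\tr(PW_UPW_U)-\tr(QW_UQW_U)\leq 32\delta^2\|W_C\|_F^2.
\]
The form $h''(Y)$ is positive semidefinite, so its value at $W_0+W_1$ is at most twice the sum of its values at $W_0$ and $W_1$. Thus
\[
h''(Y)[W,W]\leq 8h''(X)[W,W]+64\delta^2\|W_C\|_F^2.
\]
The quantity $\|W_C\|_F^2$ is the contribution of this clique to $f_1''(X)[W,W]$. Summing over the cliques completes the proof.
\end{proof}

\begin{thm}
\label{thm_upper}
Let $G$ be chordal and $\theta\geq 0$. Then $f=f_0+\theta f_1$ is a barrier for $K_G$ with parameter $n+\theta L$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item If $\delta\leq 1/2$, $\kappa\geq 8$, and $\theta=128\delta^2/\kappa$, then $f$ is $(\delta,\kappa)$-stable.
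\item If $\rho\leq 1/4$ and $\theta=2\rho^2$, then $f$ is $\rho$-safe.
\end{enumerate}
\end{thm}

\begin{proof}
For the first assertion, only the bound on the third derivative needs proof. Let $\alpha=f_0''(X)[H,H]$ and $\beta=\theta f_1''(X)[H,H]$. By (\ref{dikin}), $|H|_X\leq\sqrt{\alpha}$. In normalized coordinates, a clique contributes $-2\tr H_C^3$ to the third derivative of $f_1$, and $|\tr H_C^3|\leq|H|_X\|H_C\|_F^2$. Hence
\[
|f'''(X)[H,H,H]|\leq 2\alpha^{3/2}+2\sqrt{\alpha}\,\beta\leq 2(\alpha+\beta)^{3/2}.
\]

For (a), Proposition \ref{prop_f0} and the stability of $f_1$ give
\[
f''(X+H)\leq 8f_0''(X)+(64\delta^2+4\theta)f_1''(X),
\]
and $64\delta^2+4\theta=(\kappa/2+4)\theta\leq\kappa\theta$.

For (b), let $W=X-H$ with $|H|_X\leq\rho$, and let $Z\in K_G$. By (\ref{local}), one clique contributes
\[
\left(\begin{array}{cc}\theta W_U&(1+\theta)W_{US}\\(1+\theta)W_{SU}&(1+\theta)W_S\end{array}\right)\bullet Z_C
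\]
to $f''(X)[W,Z]$. Here $W_U$ and $W_S$ are at least $(1-\rho)I$, and $\|W_{US}\|_2\leq\rho$. The block matrix is therefore positive semidefinite if $\theta(1-\rho)^2\geq(1+\theta)\rho^2$. This is the inequality $\theta(1-2\rho)\geq\rho^2$, which holds by assumption.
\end{proof}

For $\rho>1/4$, the barrier $f_1$ is $\rho$-safe and has parameter $L\leq 16\rho^2L$. So for every $\rho$, there is a $\rho$-safe barrier with parameter at most $n+16\rho^2L$.

\section{Lower bounds for chordal patterns}
\label{sec_lower}

\subsection{Passing to a limit cone}

Limits of barriers need not be smooth, so we keep only properties that involve function values. Let $\omega(t)=-t-\ln(1-t)$, and note that $\omega(t)\geq t^2/2$ on $[0,1)$. A \emph{weak barrier with parameter $\nu$} is a convex function $f:\inte K\to\mathbb{R}$ with the following properties at every $X\in\inte K$.

\begin{enumerate}
\renewcommand{\labelenumi}{(W\arabic{enumi})}
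\item $f(sX)=f(X)-\nu\ln s$ for $s>0$, and $f(X+Z)\leq f(X)$ for $Z\in K$.
\item If $Z\in K$ and $X-Z\notin\inte K$, then $f(X)-f(X+sZ)\geq\ln(1+s)$ for $s\geq 0$.
\item If $0<t<1$, both of $X\pm tH$ are in $\inte K$, and neither of $X\pm H$ is in $\inte K$, then
\[
\tfrac12\big(f(X+tH)+f(X-tH)\big)\geq f(X)+\omega(t).
\]
\end{enumerate}

Every barrier is a weak barrier. Property (W1) follows from (\ref{basic}). In (W2), the fact (\ref{dikin}) gives $f''(X+sZ)[Z,Z]\geq(1+s)^{-2}$. Then (\ref{integral}) gives $-f'(X+sZ)\bullet Z\geq(1+s)^{-1}$, and we integrate once more. In (W3), the fact (\ref{dikin}) gives $f''(X+sH)[H,H]\geq(1-|s|)^{-2}$ for $|s|\leq t$, and $\int_0^t(t-s)(1-s)^{-2}ds=\omega(t)$.

We say that a cone $K$ \emph{degenerates} to a cone $K'$ if there are linear maps $\mathcal{M}_1,\mathcal{M}_2,\ldots$ from the space of $K'$ to the space of $K$ with two properties. If $X\in\inte K'$, then $\mathcal{M}_jX\in\inte K$ for all large $j$. If $X\notin K'$, then $\mathcal{M}_jX\notin K$ for all large $j$.

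\begin{prop}
\label{prop_limit}
Suppose that $K$ degenerates to $K'$ and has a weak barrier $f$ with parameter $\nu$. Then $K'$ has a weak barrier $\tilde f$ with parameter $\nu$. If $f$ satisfies $A(\delta,\kappa)$ or $B$, then so does $\tilde f$.
\end{prop}

\begin{proof}
Fix $X_0\in\inte K'$. Given $X\in\inte K'$, choose $s>1$ such that $sX_0-X$ and $sX-X_0$ are in $\inte K'$. By (W1), $|f(\mathcal{M}_jX)-f(\mathcal{M}_jX_0)|\leq\nu\ln s$ for all large $j$. We can thus define
\begin{equation}
\label{limit}
\tilde f(X)=\lim_j\big(f(\mathcal{M}_jX)-f(\mathcal{M}_jX_0)\big),
\end{equation}
where the limit is taken along one fixed nonprincipal ultrafilter. The function $\tilde f$ is convex, hence continuous, and it is logarithmically homogeneous with parameter $\nu$.

Each remaining property is an inequality among finitely many function values. It passes to the limit when its hypotheses hold strictly, that is, with ``$\in\inte K'$'' in place of ``$\in K'$'' and with ``$\notin K'$'' in place of ``$\notin\inte K'$.'' The hypotheses become strict under the following changes, for small $\eta>0$. Replace $Z$ by $Z+\eta X$ wherever it occurs. In (W3), replace $(H,t)$ by $((1+\eta)H,t/(1+\eta))$. In $A(\delta,\kappa)$, replace $Y$ by $(1-\eta)Y+\eta X$. In $B$, replace $Y$ by $Y+\eta X$. Letting $\eta\to 0$ and using continuity finishes the proof.
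\end{proof}

\subsection{Compression of the pattern}
\label{sec_compress}

Take a family of subtrees and two vertices $u\neq v$ such that $T_u$ meets $T_v$. The \emph{compression} of $(u,v)$ replaces these two subtrees by
\[
T_u'=T_u\cup T_v,\qquad T_v'=T_u\cap T_v.
\]
On the level of graphs, this is an operation of Kelmans \cite{kelmans}. Since the two subtrees meet, every edge of $T_u'$ is an edge of $T_u$ or of $T_v$. So compression preserves the number of subtrees through each node and through each edge of $T$. In other words, it preserves all of the numbers $|C_r|$ and $|U_r|$, and a reduced family stays reduced. Let $G$ and $G'$ be the graphs before and after compression.

\begin{prop}
\label{prop_compress}
The cone $K_G$ degenerates to $K_{G'}$.
\end{prop}

\begin{proof}
For $\epsilon>0$ and a partial matrix $Z$ on $G'$, define a partial matrix $X=\mathcal{M}_\epsilon Z$ on $G$ by
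\begin{equation}
\label{map}
X_{vv}=Z_{uu}+2\epsilon Z_{uv}+\epsilon^2Z_{vv},\qquad X_{wv}=Z_{wu}+\epsilon Z_{wv}
\end{equation}
for the neighbors $w$ of $v$ in $G$. All other specified entries are copied from $Z$. Recall that unspecified entries of $Z$ are read as zero. There are three kinds of nodes $r$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item If $r\notin T_v$, then $C_r'=C_r$ and $X_{C_r}=Z_{C_r'}$.
\item If $r\in T_v\cap T_u$, then $C_r'=C_r$ and $X_{C_r}=RZ_{C_r'}R^T$. Here $R$ is the identity with row $v$ replaced by $e_u^T+\epsilon e_v^T$, so $\det R=\epsilon$.
\item If $r\in T_v\setminus T_u$, then $C_r'$ is $C_r$ with $v$ replaced by $u$, and $X_{C_r}\to Z_{C_r'}$ as $\epsilon\to 0$.
\end{enumerate}
In each case, $X_{C_r}$ is congruent to a matrix that tends to $Z_{C_r'}$. Being positive definite and having a negative eigenvalue are both open properties. By Theorem \ref{thm_grone}, the maps with $\epsilon=1/j$ give a degeneration.
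\end{proof}

We call a family \emph{nested} if any two of its subtrees are either disjoint or comparable by inclusion. Such families give the nested block-arrow patterns, whose cones are homogeneous \cite{tv}.

\begin{prop}
\label{prop_nested}
Finitely many compressions make any reduced family nested. In the graph of a reduced nested family, each vertex $v$ with $|T_v|\geq 2$ has $|T_v|$ pairwise nonadjacent neighbors.
\end{prop}

\begin{proof}
Compressing two subtrees that meet and are not comparable strictly increases the bounded integer $\sum_v|T_v|^2$. This proves the first claim.

In a nested family, the subtrees that contain a node $r$ form a chain. If the smallest of them contained a neighbor $s$ of $r$, then all of them would, and we would have $C_r\subseteq C_s$. So in a reduced nested family, every node $r$ has a vertex $j_r$ with $T_{j_r}=\{r\}$. The vertices $j_r$ with $r\in T_v$ are the required neighbors.
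\end{proof}

\subsection{The cost of one diagonal entry}

\begin{prop}
\label{prop_star}
Let $G$ be chordal, and let $f$ be a weak barrier for $K_G$ with parameter $\nu$. Let $v$ be a vertex with $a\geq 0$ pairwise nonadjacent neighbors, and let $D$ be a positive diagonal matrix with $D_{vv}=1$. For an integer $k\geq 1$, put
\[
\Delta=f(D)-f\big(D+(4^k-1)e_ve_v^T\big).
\]
Then $\Delta\geq k\ln 4$. Furthermore,
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item under condition $A(\delta,\kappa)$, we have $\Delta\geq ka\delta^2/(4\kappa)-O(1)$;
\item under condition $B$, we have $\Delta\geq ka\ln 4-O(1)$.
\end{enumerate}
The terms $O(1)$ are independent of $k$ and $D$.
\end{prop}

\begin{proof}
The first bound is (W2) with $Z=e_ve_v^T$. Let $J$ be the given set of neighbors. For $s>0$ and $\tau\in\mathbb{R}^J$, define
\[
X(s,\tau)=D+(s-1)e_ve_v^T+\sum_{j\in J}\tau_j\sqrt{D_{jj}}\,(e_ve_j^T+e_je_v^T).
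\]
A clique contains at most one member of $J$. Therefore $X(s,\tau)\in K_G$ if and only if $\tau_j^2\leq s$ for all $j$, and it is an interior point if and only if these inequalities are strict. For $0\leq t<\sqrt{s}$, let $g(s,t)$ be the average of $f(X(s,t\sigma))$ over all sign vectors $\sigma\in\{-1,1\}^J$. This function is convex in $t$. We claim that
\begin{equation}
\label{gbounds}
a\,\omega(t/\sqrt{s})\ \leq\ g(s,t)-g(s,0)\ \leq\ -\nu\ln(1-t/\sqrt{s}).
\end{equation}
For the lower bound, change the coordinates of $\tau$ from $0$ to $\pm t$ one at a time. Whatever values the earlier coordinates have taken, the current one reaches the boundary at $\pm\sqrt{s}$. By (W3), each change raises the average by at least $\omega(t/\sqrt{s})$. For the upper bound, the points $X(s,\pm\sqrt{s}\,\sigma)$ are in $K_G$, so
\begin{equation}
\label{steplength}
|X(s,t\sigma)-X(s,0)|_{X(s,0)}\leq t/\sqrt{s}.
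\end{equation}
Thus $X(s,t\sigma)-(1-t/\sqrt{s})X(s,0)\in K_G$, and (W1) applies.

To prove (a), let
\[
c_i=g(4^i,0)-g(4^{i+1},0),\qquad u_i=g(4^i,\delta 2^i)-g(4^i,0).
\]
Then $c_i\geq 0$ and $\Delta=c_0+\cdots+c_{k-1}$. By (\ref{gbounds}), $a\delta^2/2\leq u_i\leq-\nu\ln(1-\delta)$. In view of (\ref{steplength}), we may apply (\ref{diff}) with $X=X(4^i,0)$, $Y=X(4^i,\delta 2^i\sigma)$, and $Z=3\cdot 4^ie_ve_v^T$. Averaging over $\sigma$ gives
\[
\kappa c_i\geq g(4^i,\delta 2^i)-g(4^{i+1},\delta 2^i).
\]
Convexity in $t$ gives $g(4^{i+1},\delta 2^i)\leq g(4^{i+1},0)+u_{i+1}/2$. Hence
\[
\kappa c_i\geq c_i+u_i-u_{i+1}/2\geq u_i-u_{i+1}/2.
\]
Summing over $i$, we obtain
\[
\kappa\Delta\geq\frac12\sum_{i=0}^{k-1}u_i-\frac{u_k}{2}\geq\frac{ka\delta^2}{4}+\frac{\nu}{2}\ln(1-\delta).
\]

To prove (b), let $\lambda=4^k-1$ and $t=1-1/\lambda$. Take $X=D$, $Y=\lambda X(1,t\sigma)$, and $Z=\lambda e_ve_v^T$. Then $Y-X=(\lambda-1)X(1,\sigma)\in K_G$ and $Y+Z=\lambda X(2,t\sigma)$. Condition $B$, homogeneity, and averaging give $\Delta\geq g(1,t)-g(2,t)$. Using (\ref{gbounds}) and $g(1,0)\geq g(2,0)$, we conclude that
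\[
\Delta\geq a\,\omega(t)+\nu\ln(1-1/\sqrt{2}).
\]
Since $\omega(t)\geq\ln\lambda-1$, this proves (b).
\end{proof}

\subsection{Bounds on the parameter}

\begin{thm}
\label{thm_lower}
Let $G$ be a chordal graph on $n$ vertices whose maximal cliques have total size $L$. Let $f$ be a barrier for $K_G$ with parameter $\nu$. Then $\nu\geq n$, and the following hold.
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item If $f$ is $(\delta,\kappa)$-stable, then $\nu\geq\delta^2L/(6\kappa)$.
\item If $f$ is $\rho$-safe, then $\nu\geq\rho^2L/24$.
\item If $f$ is $1$-safe, and in particular if it has negative curvature, then $\nu\geq L$.
\end{enumerate}
\end{thm}

\begin{proof}
By Proposition \ref{prop_diff}, it suffices to prove the following for a weak barrier on the cone of any reduced family with $\sum_v|T_v|=L$. Its parameter is at least $n$; it is at least $\delta^2L/(6\kappa)$ under $A(\delta,\kappa)$; and it is at least $L$ under $B$. By Propositions \ref{prop_limit}, \ref{prop_compress}, and \ref{prop_nested}, we may assume that the family is nested.

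Move from $I$ to $4^kI$ by raising the diagonal entries one at a time. Let $\Delta_v$ be the decrease of the weak barrier when entry $v$ is raised. Homogeneity gives
\[
\sum_v\Delta_v=\nu k\ln 4.
\]
By Proposition \ref{prop_star}, every $\Delta_v$ is at least $k\ln 4$, so $\nu\geq n$. When $|T_v|\geq 2$, we may also use that proposition with $a=|T_v|$. Since $4\ln 4<6$, condition $A(\delta,\kappa)$ gives
\[
\Delta_v\geq\frac{\delta^2|T_v|}{6\kappa}\,k\ln 4-O(1),
\]
and condition $B$ gives $\Delta_v\geq|T_v|\,k\ln 4-O(1)$. Both inequalities also hold when $|T_v|=1$, because $\Delta_v\geq k\ln 4$. We now sum over $v$, divide by $k\ln 4$, and let $k\to\infty$.
\end{proof}

Together with Section \ref{sec_upper}, this determines the best parameter on every chordal pattern. It is $\Theta(n+\delta^2L/\kappa)$ for $(\delta,\kappa)$-stable barriers with $\delta\leq 1/2$ and $\kappa\geq 8$. It is $\Theta(n+\rho^2L)$ for $\rho$-safe barriers. It is exactly $L$ for barriers with negative curvature, and $f_1$ attains it.

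For the barrier $f_0$ itself, more can be said.

\begin{thm}
\label{thm_f0}
Let $G$ be a connected chordal graph with $l$ maximal cliques, and let $\delta\leq 1/2$. The least $\kappa$ for which $f_0$ is $(\delta,\kappa)$-stable satisfies
\[
\delta^2l/6\leq\kappa\leq 8+64\delta^2l.
\]
\end{thm}

\begin{proof}
Make $r$ the root in (\ref{f0}). Since every term is convex, $f_0''$ is at least the Hessian of $-\ln\det X_{C_r}$. Hence $f_1''\leq lf_0''$, and Proposition \ref{prop_f0} gives the upper bound.

For the lower bound, we may assume that $l\geq 2$. Consider one compression. The three cases in the proof of Proposition \ref{prop_compress} apply also to the blocks $X_{U_r}$, according to which of $u$ and $v$ lie in $U_r$. So each determinant in $f_0(\mathcal{M}_\epsilon Z)$ either equals $\epsilon^2$ times the corresponding determinant for $Z$ or converges to that determinant. It follows that the limit (\ref{limit}) is, up to a constant, the function (\ref{f0}) of the compressed family. Thus the function (\ref{f0}) of a reduced nested family on the same tree satisfies $A(\delta,\kappa)$.

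Because $G$ is connected, every edge of $T$ lies in some subtree, and compression preserves this. The maximal subtrees of a nested family are disjoint, so one of them is $T_v=T$. Apply Proposition \ref{prop_star}(a) to this $v$ with $a=l$. On diagonal matrices, (\ref{f0}) equals $-\sum_w\ln D_{ww}$, so $\Delta=k\ln 4$. Letting $k\to\infty$ gives $\kappa\geq\delta^2l/(4\ln 4)$.
\end{proof}

\subsection{The maximum cut relaxation}

The test problem in \cite{sv} is the relaxation of Goemans and Williamson \cite{gw}, in which all diagonal entries equal one. The cone over its feasible set is
\[
E_G=\{X\in K_G: X_{11}=\cdots=X_{nn}\},
\]
which we regard as a cone in its linear span. The proof of Theorem \ref{thm_lower} varied the diagonal entries independently, so one might hope that a barrier designed for $E_G$ does better. It can gain only a constant factor.

\begin{thm}
\label{thm_cut}
Let $G$ be connected and chordal with $n\geq 2$. Then Theorem \ref{thm_lower} holds for barriers on $E_G$, with $L$ replaced by $L-l+1$.
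\end{thm}

\begin{proof}
Consider a family of subtrees with graph $G$, a nonempty set $\Gamma\subseteq V$, and a map $\pi:V\setminus\Gamma\to\Gamma$ such that $T_w\subseteq T_{\pi(w)}$. Define
\[
K(\Gamma,\pi)=\{X\in K_G:\ X_{uu}=X_{vv}\textrm{ for }u,v\in\Gamma,\ X_{w\pi(w)}=0\textrm{ for }w\notin\Gamma\}.
\]
This cone contains $I$, so its relative interior is its intersection with $\inte K_G$. We begin with $\Gamma=V$, which gives $E_G$.

Suppose that $|\Gamma|\geq 2$. By connectedness, every edge of $T$ lies in some subtree, and hence in a subtree indexed by $\Gamma$. Therefore two subtrees $T_u$ and $T_v$ with $u,v\in\Gamma$ meet. Compress $(u,v)$ and remove $v$ from $\Gamma$ to obtain $\Gamma'$. Define $\pi'(v)=u$, define $\pi'(w)=u$ if $\pi(w)=v$, and keep the other values of $\pi$.

We claim that $K(\Gamma,\pi)$ degenerates to $K(\Gamma',\pi')$. Given $Z$ in the span of the latter cone, form $Z^\epsilon$ by setting
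\[
Z^\epsilon_{uv}=-\epsilon Z_{vv}/2,\qquad Z^\epsilon_{wu}=-\epsilon Z_{wv}\quad\textrm{if }\pi(w)=v,
\]
and leaving the other entries unchanged. The changed entries were zero in $Z$, so $Z^\epsilon\to Z$. By (\ref{map}), the matrix $X=\mathcal{M}_\epsilon Z^\epsilon$ has $X_{vv}=X_{uu}$, and $X_{wv}=0$ whenever $\pi(w)=v$. It inherits the other equations of $K(\Gamma,\pi)$ from $Z$. It depends linearly on $Z$, and each $X_{C_r}$ is again congruent to a matrix that tends to $Z_{C_r'}$. This proves the claim.

After $n-1$ steps, we have $\Gamma=\{o\}$ and $T_o=T$. The remaining equations say that $X_{wo}=0$ for all $w\neq o$. So the final cone is the completable cone of the family in which $T_o$ is replaced by a single new leaf attached to $T$. This replacement lowers the number of subtrees through each old node and each old edge by one. Since $|C_r|\geq 2$ for all $r$, the new family is reduced, and its subtrees have total size $L-l+1$. Proposition \ref{prop_limit} and the proof of Theorem \ref{thm_lower} now apply.
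\end{proof}

Note that $L-l+1>L/2$. The barriers of Section \ref{sec_upper} keep their properties when they are restricted to $E_G$, so these bounds are again tight up to constant factors.

\section{Patterns that are not chordal}
\label{sec_nonchordal}

In \cite{fukuda,sv}, the pattern is extended to a chordal one so that the completion can be computed in closed form. The next theorem shows that negative curvature requires this extension even if the cost of evaluating the barrier is ignored. The obstruction is a face that is not exposed. The degeneracy of completion problems on cycles was studied by Tanigawa \cite{tanigawa}, and Renegar \cite{renegar} showed that hyperbolicity cones have only exposed faces. The argument below does not assume that the barrier comes from a polynomial.

\begin{thm}
If $G$ is not chordal, then $K_G$ has no $1$-safe barrier of any parameter. In particular, it has no barrier with negative curvature.
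\end{thm}

\begin{proof}
Let $1,2,\ldots,d$ be a chordless cycle with $d\geq 4$. Define vectors $y=(1,1,1,\ldots,1)$ and $z=(-1,0,1,\ldots,1)$ on the cycle, and extend them by zeros. Let $X_0$ be the partial matrix obtained from $yy^T+zz^T$, and let $X_1=e_2e_2^T$. Both are in $K_G$. We first establish two facts about them.

The first fact is that for all $\beta\geq 0$ and $\eta>0$, there is an $\alpha_0\geq 0$ such that
\begin{equation}
\label{tangent}
\alpha_0X_0+\eta I-\beta X_1\in K_G.
\end{equation}
To see this, let $S\in K_G^*$ satisfy $S\bullet X_0=0$. Then $Sy=Sz=0$, and so $S(2e_1+e_2)=0$. Row $3$ of the last equation gives $S_{23}=0$, because $S_{13}=0$. Row $2$ of $Sz=0$ then gives $S_{21}=0$, and row $2$ of $S(2e_1+e_2)=0$ gives $S_{22}=0$. Thus $S\bullet X_1=0$. By the bipolar theorem, $-\beta X_1$ is in the closure of the convex cone $K_G-\mathbb{R}_+X_0$. Adding the interior point $\eta I$ yields a point of that cone, which is (\ref{tangent}).

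The second fact is that for $0<s\leq 1$,
\begin{equation}
\label{outside}
X_0+sI-2d\sqrt{s}\,X_1\notin K_G.
\end{equation}
Suppose that $X_0+sI-\tau X_1$ is completed by the Gram matrix of vectors $x_i$. Then $\|x_1\|^2\leq 3$, $x_1^Tx_d=0$, and $\|x_i-x_{i+1}\|^2=2s$ for $3\leq i<d$. Hence $x_1^Tx_3\leq(d-3)\sqrt{6s}$. The specified entries also give
\[
0\leq\|x_1-2x_2+x_3\|^2=6s-4\tau+2x_1^Tx_3.
\]
It follows that $\tau<2d\sqrt{s}$, which proves (\ref{outside}).

Now suppose that $f$ is a $1$-safe barrier with parameter $\nu$. For $W\in K_G$, put
\[
\phi(W)=f(W+I)-f(W+2I)\geq 0.
\]
By condition $B$, adding a member of $K_G$ to $W$ does not increase $\phi(W)$. So $\phi(\alpha X_0)$ decreases to a limit $\mu$ as $\alpha\to\infty$. We claim that
\begin{equation}
\label{phi}
\phi(\alpha X_0+\beta X_1)\geq\mu\quad\textrm{for all }\alpha,\beta\geq 0.
\end{equation}
Given $\eta>0$, take $\alpha_0$ from (\ref{tangent}) and let $\gamma=\max\{\alpha,\alpha_0/\eta\}$. Then $\eta(\gamma X_0+I)-\beta X_1\in K_G$. By (W1), adding $\beta X_1$ lowers $f(\gamma X_0+I)$ by at most $\nu\ln(1+\eta)$, and it does not raise $f(\gamma X_0+2I)$. Therefore
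\[
\phi(\alpha X_0+\beta X_1)\geq\phi(\gamma X_0+\beta X_1)\geq\phi(\gamma X_0)-\nu\ln(1+\eta)\geq\mu-\nu\ln(1+\eta).
\]
Letting $\eta\to 0$ gives (\ref{phi}).

Homogeneity gives $f(W+2^{-k}I)=f(W+I)+\sum_{i=1}^k\phi(2^iW)$. Using this for $W=X_0$ and for $W=X_0+X_1$, we get from (\ref{phi}) that
\[
f(X_0+2^{-k}I)-f(X_0+X_1+2^{-k}I)\leq O(1)+\sum_{i=1}^k\big(\phi(2^iX_0)-\mu\big)=o(k).
\]
On the other hand, (\ref{outside}) and (W2) show that the left side is at least $\ln(1+2^{k/2}/(2d))$. This grows linearly in $k$, a contradiction.
\end{proof}

\section{Estimates for particular patterns}
\label{sec_estimates}

We now evaluate the bounds for the three kinds of patterns analyzed in \cite{sv}. For a block-diagonal pattern, $L=n$ and $f_0=f_1$, so nothing is lost. This is the only case in which $L=n$.

For a banded pattern with bandwidth $p$, where $1\leq p\leq n/2$, we have $l=n-p$ and $L=(n-p)(p+1)$. A $(1/2,8)$-stable barrier must then have parameter $\Omega(np)$, so the standard iteration bound grows by a factor of order $\sqrt{p}$. If we insist on $\nu=O(n)$ and $\kappa=O(1)$, then $\delta=O(1/\sqrt{p})$. With $\nu=O(n)$, the radius $\rho$ is limited in the same way. For $p=\lfloor n/2\rfloor$, negative curvature costs more than $n^2/4$ on $K_G$, although it is available with parameter $n$ on the dual cone.

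For a connected planar problem, the method of \cite{sv} uses a chordal extension with $|F|=O(n\log n)$. The sets $S_r$ are disjoint cliques that cover $V$, so the Cauchy--Schwarz inequality gives
\[
n^2\leq l\sum_r|S_r|^2\leq l\,(n+2|F|).
\]
By Theorem \ref{thm_f0}, the Hessian of $f_0$ can then grow by a factor $\Omega(n/\log n)$ over a step of relative length $1/2$ in $K_G$. If the extension has $L=O(n)$, however, Theorem \ref{thm_upper} removes this growth at the price of a constant factor in the parameter.

One can also try to lower $L$ by passing to a larger chordal pattern. For a banded pattern this works well. A block-tridiagonal pattern with blocks of order $p$ contains it, has $O(np)$ entries, and has $L\leq 2n$. The following example shows that such merging of cliques is not always cheap.

\begin{prop}
For infinitely many $n$, there is a chordal graph with $n$ vertices and $O(n^{4/3})$ edges such that every chordal supergraph on the same vertices has either $\Omega(n^{5/3})$ edges or $L=\Omega(n^{4/3})$.
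\end{prop}

\begin{proof}
Let $q$ be an odd prime. Make the $q^2$ points of $\mathbb{F}_q^2$ a clique. For each of the $q^3$ polynomials of degree at most two over $\mathbb{F}_q$, add a vertex adjacent to the $q$ points of its graph. The new vertices are simplicial and pairwise nonadjacent, so the result is chordal. It has $n=q^3+q^2$ vertices and $O(q^4)$ edges. Two polynomials share at most two points. Hence any $t\leq(q+1)/2$ of them cover at least $tq-t(t-1)\geq tq/2$ points.

Take a chordal supergraph, and root its tree at a clique that contains all of the points. Suppose that a polynomial $v$ belongs to $S_r$. The subtree of each of its points contains the root and meets $T_v$, so it contains $r$. Thus $C_r$ contains all of the points of $v$.

Let $t_r$ be the number of polynomials in $S_r$. If $t_r\leq(q+1)/2$, then $|C_r|\geq t_rq/2$. Otherwise, $C_r$ contains at least $q^2/4$ points, and each of the $t_r$ polynomials is adjacent to all of them. One of these two cases accounts for at least $q^3/2$ polynomials. In the first case $L\geq q^4/4$, and in the second there are at least $q^5/8$ edges.
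\end{proof}

\section{Concluding Remarks}

We showed that the two known barriers for chordal partial matrices are the ends of a trade-off that no other barrier improves by more than a constant factor. The maximum-determinant barrier has the smallest possible parameter. The conversion barrier has exactly the smallest parameter that is compatible with negative curvature. Between them, a weighted sum of the two is optimal up to absolute constants for every chordal pattern, when $\delta\leq 1/2$ and $\kappa\geq 8$. These results limit the guarantees that can be added to the method of Srijuntongsiri and Vavasis by changing its primal barrier. They do not affect the iteration bound that the method already has. An algorithm that needs long-step estimates on one side only can still take them from the dual barrier.

Some questions remain. Our bounds cover barriers on a completable cone, and therefore on any chordal extension of it. What is the trade-off between the parameter and the number of variables if arbitrary auxiliary variables are allowed? For a pattern that is not chordal, we ruled out negative curvature, but we did not determine the best parameter of a $(\delta,\kappa)$-stable barrier. Finally, we have not tested whether adding a small multiple of $f_1$ to $f_0$ changes the number of iterations in practice.

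\end{document}
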